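# Size and worst-case LP gap of general and security Stackelberg game formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casorrán, Fortz, Labbé and Ordóñez gave a formulation of Stackelberg security games that has the tightest linear programming (LP) relaxation among those they compared, and that describes the convex hull when there is one attacker type. For $p$ types and $n$ targets, we study a hierarchy whose first level is their formulation. Level $t$ has $O((pn)^{t+1})$ inequalities and describes the convex hull for every set of $t$ types. For nonnegative defender payoffs, its worst-case integrality gap is exactly $p/t$. Our main result is that this trade-off is nearly optimal among all linear relaxations whose constraints do not depend on the defender's payoffs or the prior. On some games, with a number of targets at most quasi-polynomial in $p$, every such relaxation with at most $(pn)^{t+2}$ inequalities has gap $\Omega(p/(t\log^2p\log\log p))$. For general Stackelberg games we prove the tight bound $\Omega(p/t)$. When $n$ exceeds a fixed power of $p$, describing the convex hull of a security game takes $n^{\Theta(p)}$ inequalities in the worst case. These bounds use no complexity assumption.

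*Keywords:* Integer programming; Game theory; Bilevel optimization; Extended formulations

## 1. Introduction

In a Stackelberg game, a leader commits to a mixed strategy and a follower plays a best response to it. We consider finite games in which the follower is one of $p$ types, drawn from a known prior. A general Stackelberg game (GSG) has arbitrary payoff matrices. In a Stackelberg security game (SSG), a defender protects up to $m$ of $n$ targets and an attacker strikes one. The payoffs then depend only on the attacker's type, the target, and whether it is protected.

Games with one type are solvable in polynomial time. With many types, both GSGs and SSGs are NP-hard (Conitzer & Sandholm, 2006; Li, Conitzer, & Korzhyk, 2016). Letchford, Conitzer, and Munagala (2009) obtain a factor $p$ approximation by optimizing against one type, and prove hardness of approximation for GSGs.

Exact methods usually rely on mixed integer linear programming (MILP) formulations (Paruchuri et al., 2008; Kiekintveld et al., 2009; Yin & Tambe, 2012). Casorrán, Fortz, Labbé, and Ordóñez (2019) rank these formulations by their LP relaxations. The tightest are (MIP-$p$-G) for GSGs and their new (MIP-$p$-S) for SSGs. Building on Conitzer and Korzhyk (2011), they also prove that the relaxation of (MIP-1-S) is the convex hull of the feasible solutions. Bustamante-Faúndez et al. (2023) treat richer sets of defender strategies. To our knowledge, this literature does not determine how tight a formulation of a given size can be when $p>1$.

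We make three contributions to this question. Throughout, gaps refer to nonnegative leader payoffs. The constraints of a relaxation may depend in any way on the followers' payoffs and the leader's strategy set, but not on the leader's payoffs or the prior.

First, we analyze a hierarchy (MIP-$p$-S$^t$), $1\le t\le p$, that starts at (MIP-$p$-S). Level $t$ describes the convex hull for every set of $t$ types, and its worst-case gap is exactly $p/t$ (Theorem 3). Thus the worst-case gap of (MIP-$p$-S) is $p$, and a formulation of polynomial size divides it by any prescribed constant. Theorem 2 of Casorrán et al. is the case $t=p=1$, and their ranking extends by $p-1$ strictly tighter formulations.

Second, we compare the hierarchy with all relaxations of comparable size. For GSGs its worst-case gap is optimal up to a constant factor (Theorem 2). For SSGs it is optimal up to a factor $O(\log^2p\log\log p)$, which is our main result (Theorem 4). The hard games may have quasi-polynomially many actions in $p$.

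Third, we show that the convex hull of an SSG can require $n^{\Omega(p)}$ inequalities when $n$ exceeds a fixed power of $p$ (Theorem 5). This matches the last level up to a constant in the exponent.

The hierarchy itself is an application of the Reformulation Linearization Technique (Sherali & Adams, 1994). Its last level is the disjunctive formulation (Balas, 1998) of the usual enumeration of response profiles. Bounds from subsets of types were used by Jain, Kiekintveld, and Tambe (2011). What is new here is the exact gap and the lower bounds.

The lower bounds use the framework of Yannakakis (1991), Braun et al. (2015) and Chan et al. (2016), together with the lifting theorem of Kothari, Meka, and Raghavendra (2017). The closest results we know concern stable sets. Gajarský, Hliněný, and Tiwary (2015) prove a size bound $n^{\Omega(\sqrt k)}$ for stable sets of size $k$. Bazzi et al. (2015) prove superconstant gaps for polynomial size. They also observe that every graph on $p$ vertices has a relaxation of linear size with gap $O(\sqrt p)$. Assigning one vertex to each type therefore does not suffice for our purpose.

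Section 2 defines the games and the relaxations. Section 3 treats GSGs and develops the tools for the lower bounds. Section 4 treats SSGs, and Section 5 lists open questions.

## 2. Notation and definition of the problem

We write $[N]=\{1,\dots,N\}$, and $\log$ has base 2.

### 2.1. General and security games

Let $K$ be the set of $p$ types, $\pi$ the prior, and $J$ the set of follower actions. The leader chooses a point $c$ of a polytope $B$. If type $k$ plays $j$, it receives $U^k_j(c)$ and the leader receives $V^k_j(c)$. Both functions are affine.

In a GSG, $B$ is the simplex over the leader's pure strategies $I$, and the affine functions are arbitrary. We put $n=\max\{|I|,|J|\}\ge2$.

In an SSG, $J$ is the set of $n$ targets and $m$ is an integer with $1\le m<n$. The protection vectors form the polytope $B=\{c\in[0,1]^J:\sum_jc_j\le m\}$ (Casorrán et al., 2019, Proposition 4), and
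$$U^k_j(c)=c_jA^k(j|\mathrm p)+(1-c_j)A^k(j|\mathrm u),\qquad V^k_j(c)=c_jD^k(j|\mathrm p)+(1-c_j)D^k(j|\mathrm u).$$
Here $\mathrm p$ stands for protected and $\mathrm u$ for unprotected.

A *feasible solution* is a pair $(c,a)\in B\times J^K$ in which each $a_k$ maximizes $U^k_j(c)$ over $j$. The strong Stackelberg value $v$ is the maximum of $\sum_k\pi^kV^k_{a_k}(c)$ over feasible solutions.

Encode $(c,a)$ by the scalars $q^k_j=\mathbf 1[a_k=j]$ and the vectors $y^k_j=q^k_jc$. Let $X$ be the set of these encodings. It depends only on $(B,U)$, which we call the *follower data*. For an affine function $F(c)=F_0+\langle F_1,c\rangle$, write $F(q,y)=F_0q+\langle F_1,y\rangle$. The leader's objective becomes
$$\sum_{k\in K}\sum_{j\in J}\pi^kV^k_j(q^k_j,y^k_j).\tag{1}$$

### 2.2. Relaxations, size and gap

**Definition 1.** Fix the follower data. A *relaxation* is a polyhedron $P$, in any dimension, with an affine map to $(q,y)$-space under which the image of $P$ contains $X$.

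1. Its *size* is its number of inequalities. Equations are not counted.
2. It is *exact* if the image of $P$ is $\operatorname{conv}X$.
3. Its value $v(P)$ is the supremum of (1) over the image.
4. Its *gap* is the least $g\ge1$ such that $v(P)\le g\,v$ for all priors and all nonnegative leader payoffs, or $\infty$ if there is no such $g$.

The LP relaxations of (MIP-$p$-G) and (MIP-$p$-S) are of this kind. They remain so after adding any variables and any inequalities valid for the feasible solutions. Some restriction on the use of the objective is necessary, since otherwise a single inequality could bound (1) by $v$.

Our examples use the uniform prior and constant functions $V^k_j\in\{0,1\}$. By continuity, the gap bounds persist if one insists that $D^k(j|\mathrm p)>D^k(j|\mathrm u)$.

## 3. General Stackelberg games

Section 3.1 presents the hierarchy, and Section 3.2 compares it with arbitrary relaxations.

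### 3.1. A hierarchy of single level formulations

Fix $1\le t\le p$. For each $T\subseteq K$ with $|T|\le t$ and each partial profile $a\in J^T$, introduce a scalar $q_a$ and a vector $y_a$. Let $a+kj$ denote the extension of $a$ in which type $k\notin T$ plays $j$. We identify $(q^k_j,y^k_j)$ with the variables of $\emptyset+kj$. Formulation (MIP-$p$-G$^t$) maximizes (1) subject to
$$q_\emptyset=1,\tag{2}$$
$$\sum_{j\in J}(q_{a+kj},y_{a+kj})=(q_a,y_a)\qquad\forall a\in J^T,\ |T|<t,\ k\notin T,\tag{3}$$
$$U^k_{a_k}(q_a,y_a)\ge U^k_j(q_a,y_a)\qquad\forall a\in J^T,\ |T|\le t,\ k\in T,\ j\in J,\tag{4}$$
$$y_a\ge0,\quad\langle\mathbf 1,y_a\rangle=q_a\qquad\forall a,\tag{5}$$
$$q^k_j\in\{0,1\}\qquad\forall k\in K,\ j\in J.\tag{6}$$
For $t=1$ this is (MIP-$p$-G). Let $P_t$ be the polyhedron obtained by dropping (6).

**Theorem 1.** *For $1\le t\le p$:*

1. *The points of $P_t$ that satisfy (6) project onto $X$. If $t<p$, then $P_{t+1}$ projects into $P_t$.*
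2. *The size of $P_t$ is at most $6(pn)^{t+1}$, and also at most $(p+2)n(n+1)^p$.*
3. *If $1\le|T|\le t$, the projection of $P_t$ onto $(q^k,y^k)_{k\in T}$ is the convex hull of the feasible solutions of the game with types $T$. In particular, $P_p$ is exact.*
4. *The gap of $P_t$ is at most $p/t$.*

**Proof.** By (5), either $(q_a,y_a)=0$, or $q_a>0$ and $c_a=y_a/q_a\in B$. In the second case, (4) says that $a$ consists of best responses to $c_a$.

A feasible solution $(c,a^*)$ lifts to $P_t$: set $(q_a,y_a)=(1,c)$ if $a$ is a restriction of $a^*$, and $(q_a,y_a)=0$ otherwise. Conversely, suppose (6) holds. By (2) and (3), each type has exactly one $j$ with $q^k_j=1$, and $y^k_j=y_\emptyset$ for this $j$. Hence $(q,y)\in X$. Every constraint of level $t$ occurs at level $t+1$, which completes item 1.

Each partial profile contributes at most $(t+2)n\le3pn$ nontrivial inequalities. There are $\sum_{s\le t}\binom psn^s\le\min\{2(pn)^t,(n+1)^p\}$ partial profiles. This gives item 2.

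For $|T|\le t$ and $k\in T$, repeated use of (3) yields
$$\sum_{a\in J^T}q_a=1,\qquad(q^k_j,y^k_j)=\sum_{a\in J^T:\ a_k=j,\ q_a>0}q_a\,(1,c_a).$$
So the projection lies in the stated convex hull. Each feasible solution for $T$ extends to one for $K$ by adding best responses, which gives the reverse inclusion.

With nonnegative payoffs, this extension only adds nonnegative terms to the objective. By item 3, the terms of (1) with $k\in T$ therefore sum to at most $v$ on $P_t$. Averaging over all $T$ with $|T|=t$ gives $(t/p)\,v(P_t)\le v$. □

For $p\ge4$, the size of $P_t$ is at most $(pn)^{t+2}$. We state the lower bounds on the gap for this size.

### 3.2. Comparison with arbitrary formulations

We first build a system of tests that looks satisfiable locally, although few tests can be passed even with lists of candidate values. Local consistency is proved as in Grigoriev (2001) and Schoenebeck (2008). Tests based on codes appear in Tulsiani (2009).

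Given integers $M\ge r\ge2$ and $\ell\ge1$, put
$$w=16\lceil\log(16M/r)\rceil,\quad h=16\lceil\log(2\ell)\rceil,\quad N=2^{17}rw,\quad\tau=2^{24}\ell r.\tag{7}$$
There are $N$ variables $z_i\in\mathbb F_2^h$. A *test* $\kappa$ has a scope $S_\kappa\subseteq[N]$ of size $w$ and an accepting set $E_\kappa\subseteq(\mathbb F_2^h)^{S_\kappa}$. Let $\operatorname{sat}(z)$ count the tests with $z|_{S_\kappa}\in E_\kappa$.

**Lemma 1.** *There are $M$ tests with the following properties.*

*(a) If lists $Z_i\subseteq\mathbb F_2^h$ satisfy $\sum_i|Z_i|\le\ell N$, then $E_\kappa$ meets $\prod_{i\in S_\kappa}Z_i$ for fewer than $\tau$ tests. In particular, $\operatorname{sat}(z)<\tau$ for all $z$.*

*(b) There is a linear functional $\tilde{\mathbb E}$ on real functions of $z$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\operatorname{sat}=M$. It is nonnegative on every nonnegative function of at most $rwh/16$ bits.*

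**Proof.** The binary entropy of $1/4$ is below $7/8$. By the Gilbert–Varshamov bound, there is thus a linear code $\mathcal C\subseteq\mathbb F_2^{wh}$ of dimension $wh/8$ and minimum weight at least $wh/4$.

Split the variables into $w$ groups of size $2^{17}r$. Independently for each test, form $S_\kappa$ by drawing one uniform variable from each group. Put $E_\kappa=\beta_\kappa+\mathcal C^\perp$, where $\beta_\kappa$ is independent and uniform.

*Lists.* Fix lists as in (a). The expected size of $\prod_{i\in S_\kappa}Z_i$ is the product of the average list sizes of the groups. By the inequality of arithmetic and geometric means, it is at most $\ell^w\le2^{wh/16}$. Each tuple is accepted with probability $2^{-wh/8}$. So each test is met with probability at most $2^{-wh/16}$, independently of the others.

There are at most $(e2^h/\ell)^{\ell N}\le2^{2h\ell N}$ systems of lists. Also $\binom M\tau\le(eM/r)^\tau\le2^{wh\tau/32}$. Hence (a) fails with probability at most
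$$2^{2h\ell N-wh\tau/32}=2^{-2h\ell N}<\tfrac12 .$$

*Expansion.* Fix $s$ tests, $1\le s\le r$. Each of their $sw$ draws repeats an earlier one with conditional probability at most $s/(2^{17}r)$. The probability of at least $sw/16$ repeats is therefore at most $2^{sw}(s/(2^{17}r))^{sw/16}=(s/(2r))^{sw/16}$. Summing over all sets of tests gives at most
$$\sum_{s=1}^r\Big(\frac{eM}s\Big)^s\Big(\frac s{2r}\Big)^{sw/16}\le\sum_{s\ge1}\Big(\frac{eM}r2^{-w/16}\Big)^s\le\sum_{s\ge1}\Big(\frac e{16}\Big)^s<\tfrac14 .$$
Fix tests for which neither failure occurs.

Let $\mathcal C_\kappa\subseteq\mathbb F_2^{Nh}$ be the copy of $\mathcal C$ on the bits of $S_\kappa$. Among $s\le r$ tests, at most $sw/8$ draws involve a variable that is drawn more than once. Thus nonzero words $u_\kappa\in\mathcal C_\kappa$ from $s\le r$ distinct tests satisfy
$$\operatorname{weight}\Big(\sum_\kappa u_\kappa\Big)\ge\frac{swh}4-\frac{swh}8=\frac{swh}8.\tag{8}$$

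*The functional.* Call $u$ *short* if $u=\sum_\kappa u_\kappa$ with $u_\kappa\in\mathcal C_\kappa$ and at most $r/2$ nonzero terms. By (8), this representation is unique. Define $\operatorname{sign}(u)=(-1)^{\sum_\kappa\langle u_\kappa,\beta_\kappa\rangle}$. For the characters $\chi_u(z)=(-1)^{\langle u,z\rangle}$, put $\tilde{\mathbb E}\chi_u=\operatorname{sign}(u)$ if $u$ is short, and $\tilde{\mathbb E}\chi_u=0$ otherwise.

Then $\tilde{\mathbb E}1=1$. The indicator of test $\kappa$ is $|\mathcal C|^{-1}\sum_{u\in\mathcal C_\kappa}\operatorname{sign}(u)\chi_u$, so $\tilde{\mathbb E}\operatorname{sat}=M$.

Let $Y$ be a set of at most $rwh/16$ bits. The sum of two short vectors supported in $Y$ has at most $r$ nonzero terms, and hence at most $r/2$ by (8). The short vectors supported in $Y$ therefore form a subspace, on which the sign is multiplicative. The equations $\chi_u=\operatorname{sign}(u)$ for these vectors define a nonempty affine subspace of $\mathbb F_2^Y$. Averaging over it agrees with $\tilde{\mathbb E}$ on every character supported in $Y$, and so on every function of those bits. This proves (b). □

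For $f:\mathbb F_2^d\to\mathbb R_{\ge0}$, let $\deg f$ be its Fourier degree. Let $\deg_+f$ be the least $s$ such that $f$ is a sum of nonnegative functions of at most $s$ bits each. The nonnegative rank of a matrix, written $\operatorname{rank}_+$, is the least number of nonnegative rank one matrices that sum to it.

**Lifting theorem** (Kothari, Meka, & Raghavendra, 2017, Theorem 1.7 of the arXiv version). *There are constants $0<\gamma\le1$ and $C_0\ge1$, and functions $g_b:\mathbb F_2^b\times\mathbb F_2^b\to\mathbb F_2$, with the following property. If $f:\mathbb F_2^d\to\mathbb R_{\ge0}$ has mean 1 and $b\ge C_0\log d$, then*
$$\operatorname{rank}_+\Big(f\big(g_b(s_1,x_1),\dots,g_b(s_d,x_d)\big)\Big)_{s,x}\ \ge\ 2^{\gamma b\,(\deg_+(f+1/d)-8\deg f)}.$$

Put $r_0=\lceil256/\gamma\rceil$. Call positive integers $(t,M,\ell,b)$ *admissible* if, with $r=r_0t$ in (7), we have $M\ge2\tau$ and $b\ge C_0\log(Nh)$. For admissible parameters, fix tests as in Lemma 1 and define
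$$\Sigma=(\mathbb F_2^b)^h,\qquad\Omega=[N]\times\Sigma,\qquad L=|\Sigma|^w=2^{bhw}.$$
A *label* for test $\kappa$ is one of the $L$ assignments $j\in\Sigma^{S_\kappa}$. We also view it as the subset $\{(i,j_i):i\in S_\kappa\}$ of $\Omega$. A *decoder* is a tuple $\varphi$ of arbitrary maps $\varphi_i:\Sigma\to\mathbb F_2^h$, $i\in[N]$. It acts coordinatewise on labels and on assignments $x\in\Sigma^N$.

**Lemma 2.** *Let the parameters be admissible, and let $G$ contain at least half of $\Sigma^N$. Let $P$ be a polyhedron of size at most $L^{6t}$. Suppose that points $\xi_x\in P$ and affine functions $F_\varphi$ satisfy*
$$F_\varphi(\xi_x)=\operatorname{sat}(\varphi(x))\qquad\text{for all }x\in G\text{ and all decoders }\varphi.$$
*Then some $F_\varphi$ exceeds $M/2$ at some point of $P$.*

**Proof.** Consider the matrix $H(\varphi,x)=M/2-\operatorname{sat}(\varphi(x))$, with columns indexed by all of $\Sigma^N$. It is positive by Lemma 1(a).

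Let $f$ be $M/2-\operatorname{sat}$ divided by its mean, which is at most $M/2$. Then $\deg f\le wh$ and $\tilde{\mathbb E}f\le-1$. With $d=Nh$ we get $\tilde{\mathbb E}(f+1/d)<0$, so $\deg_+(f+1/d)>rwh/16$. Each row of the matrix in the lifting theorem is, up to a common positive factor, a row of $H$. Since $r\ge256$,
$$\operatorname{rank}_+H\ge2^{\gamma bwh(r/16-8)}\ge L^{\gamma r/32}\ge L^{8t}.\tag{9}$$

Suppose that every $F_\varphi$ is at most $M/2$ on $P$. By Farkas' Lemma, $M/2-F_\varphi$ agrees on $P$ with a nonnegative combination of the constant 1 and the slacks of the inequalities of $P$. Evaluating at the points $\xi_x$ shows that the columns of $H$ in $G$ form a matrix of nonnegative rank at most $L^{6t}+1$.

The same bound holds for every translate of $G$ in the group $\Sigma^N$, because composing with a translation permutes the decoders. Take $bhN+1$ independent uniform translates. They miss any given one of the $2^{bhN}$ columns with probability at most $2^{-bhN-1}$, so some choice covers all columns. As $Nh\le2^b$, we have $bhN+1\le2^{2b}\le L$. Hence $\operatorname{rank}_+H\le L(L^{6t}+1)<L^{8t}$, contradicting (9). □

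For GSGs we can now let each type choose a label and force the labels to agree, in the manner of Feige et al. (1996).

**Theorem 2.** *There is a constant $C$ such that, for all $p\ge4$ and $1\le t\le p$, some GSG follower data with $p$ types and $n\le2^{C\log^2p}$ have the following property. Every relaxation of size at most $(pn)^{t+2}$ has gap at least $p/(Ct)$.*

**Proof.** Gaps are at least 1, so we may assume $t\le p/C$ with $C$ large. Take $M=p$, $\ell=1$ and $b=\lceil2C_0\log p\rceil$. Then $2\tau\le p$ and $Nh\le p^2$, so the parameters are admissible. Moreover $p^4\le L\le2^{O(\log^2p)}$.

The types are the tests, and $I=\Omega$. Let $J$ be the disjoint union of $[N]$ and $\Sigma^w$. Type $\kappa$ reads the elements of $\Sigma^w$ as its labels. Define
$$U^\kappa_i(c)=\frac1N-\sum_{\sigma\in\Sigma}c_{i\sigma}\quad(i\in[N]),\qquad U^\kappa_j(c)=-\sum_{i\in S_\kappa}\sum_{\sigma\ne j_i}c_{i\sigma}\quad(j\text{ a label}).$$
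Then $n\le p^2L$, so $pn\le L^2$ and $(pn)^{t+2}\le L^{6t}$.

Suppose a label $j$ is a best response for $\kappa$. Then $0\ge U^\kappa_j(c)\ge U^\kappa_i(c)$ for all $i$, while $\sum_iU^\kappa_i(c)=0$. All these numbers are therefore zero. So for $i\in S_\kappa$, the symbol $j_i$ is the unique $\sigma$ with $c_{i\sigma}>0$. It follows that the labels played in a feasible solution are restrictions of one $x\in\Sigma^N$. Conversely, given $x$, setting $c_{ix_i}=1/N$ for all $i$ makes $x|_{S_\kappa}$ a best response for every $\kappa$. Let $\xi_x$ be a point of the relaxation $P$ that maps to this solution.

For a decoder $\varphi$, let $V^\kappa_j=1$ if $j$ is a label with $\varphi(j)\in E_\kappa$, and $V^\kappa_j=0$ otherwise. Lemma 1(a) gives $v<\tau/p$. Apply Lemma 2 with $G=\Sigma^N$ and with $F_\varphi$ equal to $p$ times the objective. Some decoder has $v(P)>1/2$, so the gap is at least $p/(2\tau)=p/(2^{25}r_0t)$. □

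## 4. Stackelberg security games

Section 4.1 determines the worst-case gap of the hierarchy for SSGs. Section 4.2 proves the main result, and Section 4.3 treats exact relaxations.

### 4.1. Single level formulations and their exact gap

Formulation (MIP-$p$-S$^t$) is obtained from (1)–(6) by replacing (5) with
$$0\le y_a\le q_a\mathbf 1,\qquad\langle\mathbf 1,y_a\rangle\le mq_a\qquad\forall a.\tag{10}$$
For $t=1$ we recover (MIP-$p$-S) as derived by Casorrán et al. (2019), that is, their constraints (11), (12), (37), (38), (40) and (41).

All our security games come from the following construction. Partition $J$ into nonempty sets $J_k$, $k\in K$, and say that type $k$ *owns* the targets in $J_k$. Choose an integer $Q\ge1$, integers $\theta^k_j\in\{0,\dots,Q\}$, and $0<\delta\le1/(2nQ)$. Put
$$U^k_j(c)=\begin{cases}\theta^k_j-c_j/\delta^3&\text{if }j\in J_k,\\ \theta^k_j-c_j/\delta&\text{if }j\notin J_k.\end{cases}\tag{11}$$
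These payoffs satisfy $A^k(j|\mathrm u)>A^k(j|\mathrm p)$.

**Lemma 3.** *The game (11) has the following properties for every $m$.*

*(a) If $(c,a)$ is feasible, $a_k\in J_k$ and $a_{k'}\in J_{k'}$, then*
$$\theta^k_{a_k}\ge\theta^k_{a_{k'}}.\tag{12}$$

*(b) Suppose $a\in\prod_kJ_k$ satisfies (12) for all $k,k'$. Let $c$ equal $0$ on the attacked targets and $Q\delta$ elsewhere. Then $(c,a)$ is feasible.*

**Proof.** For (a), assume $k\ne k'$ and put $j=a_{k'}$. Type $k'$ weakly prefers $j$ to the target $a_k$, which it does not own. Hence $Q-c_j/\delta^3\ge-1/\delta$, and so $c_j/\delta\le Q\delta^2+\delta<1$. Consequently
$$\theta^k_{a_k}\ge U^k_{a_k}(c)\ge U^k_j(c)>\theta^k_j-1.$$
Integrality gives (12).

For (b), the total protection is at most $nQ\delta\le1$. Type $k$ obtains $\theta^k_{a_{k'}}$ at an attacked target $a_{k'}$, and at most $0$ at any other target. So $a_k$ is a best response. □

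**Theorem 3.** *All four statements of Theorem 1 hold for (MIP-$p$-S$^t$). Moreover, for every $p$ and $0<\varepsilon<1$ there is an SSG with $m=1$, $n=2p$ and nonnegative defender payoffs in which $v>0$ and*
$$v(P_t)\ge(1-\varepsilon)\,\frac pt\,v\qquad\text{for all }1\le t\le p.$$
*Hence the supremum of the gap of level $t$ over SSGs with $p$ types is $p/t$, and each level is strictly tighter than the preceding one on some instance.*

**Proof.** Constraints (10) also imply that $(q_a,y_a)=0$, or $q_a>0$ and $y_a/q_a\in B$. Each partial profile contributes at most $2n+1+t(n-1)\le(t+2)n$ inequalities. The proof of Theorem 1 therefore applies unchanged.

For the example, use (11) with $J_k=\{k,\bar k\}$, $Q=1$ and $\delta=\varepsilon/(4p^2)$. Set $\theta^k_{\bar k}=1$ and $\theta^k_{k'}=1$ for $k'\in K\setminus\{k\}$, and let all other entries be 0. The defender receives 1 when type $k$ attacks target $k$, and 0 otherwise.

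By Lemma 3(a), at most one type yields a reward. By Lemma 3(b), for each $k$ there is a feasible solution $(c^k,a^k)$ in which $k$ attacks $k$ and every other type $k'$ attacks $\bar k'$. Thus $v=1/p$. Another feasible solution is $(0,a^0)$, where every type $k$ attacks $\bar k$.

Put $\alpha=(1-\varepsilon)/t$. Combine the lifts of these solutions, with weight $\alpha$ on each $(c^k,a^k)$ and the possibly negative weight $1-p\alpha$ on $(0,a^0)$. The weights sum to 1, so (2) and (3) hold.

It remains to check (4) and (10). If $a\in J^T$ is not a restriction of $a^0$, only nonnegative weights contribute to $(q_a,y_a)$, and both constraints hold. If $a=a^0|_T$, then
$$q_a=1-|T|\alpha\ge\varepsilon,\qquad y_a=\alpha\sum_{k\notin T}c^k\ge0,\qquad\langle\mathbf 1,y_a\rangle\le p^2\delta\le\varepsilon.$$
This gives (10). For $k\in T$, coordinate $\bar k$ of $y_a$ is zero. At $y_a/q_a$, target $\bar k$ therefore gives type $k$ the largest possible utility, namely 1. This gives (4).

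The objective value of this point is $\alpha=(1-\varepsilon)(p/t)v$. For $t<p$ and $\varepsilon<1/p$, it exceeds the upper bound $pv/(t+1)$ on $v(P_{t+1})$. □

### 4.2. Comparison with arbitrary formulations

The proof of Theorem 2 forces any two labels to agree. Conditions (12) only give one-sided comparisons. Their solutions are max-closed in the sense of Jeavons and Cooper (1995): given two solutions, each type $k$ may take whichever of its two targets has the larger value $\theta^k_j$.

We replace agreement by a weaker mechanism. Each type that plays a label vetoes a fixed random subset of $\Omega$. A small number of types together veto all but a short list of symbols per variable, on average, so Lemma 1(a) applies. On the other hand, a typical assignment escapes the vetoes of a constant fraction of all types. The veto sets form a disperser, a familiar tool for amplifying gaps in stable set problems (Zuckerman, 2007; Chalermsook et al., 2017).

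Write $\lambda(p)=\log^2p\,\log\log p$.

**Theorem 4.** *There is a constant $C$ such that, for all $p\ge4$ and $1\le t\le p$, some SSG follower data with $p$ types, $m=1$ and $n\le2^{C\lambda(p)}$ have the following property. Every relaxation of size at most $(pn)^{t+2}$ has gap at least*
$$\frac{p}{C\,t\,\lambda(p)}.$$

**Proof.** We may assume $t\le p/(C\lambda(p))$ with $C$ large. Take
$$\ell=8\lceil\ln(8p)\rceil,\qquad M=\lfloor p/\ell\rfloor,\qquad b=\lceil2C_0\log p\rceil.$$
In (7) we have $w=O(\log p)$, $h=O(\log\log p)$, and $N,\tau=O(t\log p)$. The implied constants do not depend on $C$. For large $C$ it follows that $M\ge2\tau$ and $Nh\le p^2$, so the parameters are admissible. Also $\ell M\ge p/2$ and $p^4\le L\le2^{O(\lambda(p))}$.

Assign $\ell$ types to each test. Call these types *regular*, and let $\kappa(k)$ be the test of a regular type $k$. The other $p-\ell M$ types will never yield a reward.

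*Step 1: the veto sets.* For each regular type $k$, form $W_k\subseteq\Omega$ by including each element independently with probability $1/(2N)$. Call $k$ *free* at $x\in\Sigma^N$ if $W_k$ contains no pair $(i,x_i)$. Let $G$ be the set of $x$ at which every test has at least $\ell/4$ free types. Put $s=\lceil8N\ln|\Omega|\rceil$. We claim that some outcome satisfies both of the following:

(i) $G$ contains at least half of $\Sigma^N$.

(ii) The veto sets of any $s$ regular types leave fewer than $\ell N$ elements of $\Omega$ uncovered.

For fixed $x$, the regular types are free independently, each with probability $(1-1/(2N))^N\ge1/2$. By Hoeffding's inequality, a given test has fewer than $\ell/4$ free types with probability at most $e^{-\ell/8}\le1/(8p)$. So $x\notin G$ with probability at most $1/8$. By Markov's inequality, (i) fails with probability at most $1/4$.

For (ii), take a union bound over $s$ types and $\ell N$ elements. The failure probability is at most
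$$p^s|\Omega|^{\ell N}\Big(1-\frac1{2N}\Big)^{s\ell N}\le\exp\Big(\frac{s\ell}8+\frac{s\ell}8-\frac{s\ell}2\Big)<\frac12 .$$
This proves the claim. Fix such veto sets.

*Step 2: the follower data.* Every type $k$ owns a target $\bar k$. A regular type $k$ also owns a private copy of each label for $\kappa(k)$ that is disjoint from $W_k$.

Use (11) with $Q=1$ and $\delta=1/(2n)$. Set $\theta^k_{\bar k}=1$ for all $k$. For regular $k$, set $\theta^k_j=1$ whenever target $j$ is a label that meets $W_k$. All other entries are 0. In particular, $\theta^k_j=0$ for the labels that $k$ owns.

We have $n\le p(L+1)$. Hence $pn\le L^2$ and $(pn)^{t+2}\le L^{6t}$.

*Step 3: every decoder gives a small optimum.* For a decoder $\varphi$, let $V^k_j=1$ if $j$ is a label owned by $k$ and $\varphi(j)\in E_{\kappa(k)}$. Let $V^k_j=0$ otherwise.

Take a feasible solution $(c,a)$, and let $T$ be the set of types that attack one of their own labels. Only these types can yield a reward. If $|T|<s$, the objective is below $s/p$.

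Otherwise, the set $\Omega'=\Omega\setminus\bigcup_{k\in T}W_k$ has fewer than $\ell N$ elements by (ii). For $k,k'\in T$, Lemma 3(a) gives $\theta^k_{a_{k'}}\le\theta^k_{a_k}=0$. Thus every label $a_{k'}$ with $k'\in T$ is contained in $\Omega'$. Apply Lemma 1(a) to the lists
$$Z_i=\{\varphi_i(\sigma):(i,\sigma)\in\Omega'\}.$$
The types that yield a reward belong to fewer than $\tau$ tests, so there are fewer than $\ell\tau$ of them.

Since $\ln|\Omega|\le\log N+bh=O(\log p\log\log p)$, every decoder satisfies
$$v\le\frac{\max\{s,\ell\tau\}}p=O\Big(\frac{t\lambda(p)}p\Big).\tag{13}$$

*Step 4: some decoder gives a large LP value.* For $x\in G$, select exactly $\ell/4$ free types of each test. Let each selected type $k$ attack its copy of the label $x|_{S_{\kappa(k)}}$. This copy exists because $k$ is free at $x$. Let every other type $k$ attack $\bar k$.

This profile satisfies (12). For a selected type $k$, no attacked label meets $W_k$, so both sides are 0. For any other type, the left side is 1. By Lemma 3(b), the profile belongs to a feasible solution, which does not depend on $\varphi$.

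Let $P$ be a relaxation of size at most $(pn)^{t+2}$, and let $\xi_x\in P$ map to this solution. For the decoder $\varphi$, the objective at $\xi_x$ equals
$$\frac{\ell}{4p}\operatorname{sat}(\varphi(x)).$$
By (i), Lemma 2 applies with $F_\varphi$ equal to $4p/\ell$ times the objective. So some decoder satisfies
$$v(P)>\frac{\ell M}{8p}\ge\frac1{16}.$$
Together with (13), this proves the theorem. □

Taking $t$ constant gives the following consequence.

**Corollary 1.** *Suppose all SSG follower data are assigned relaxations, in the sense of Definition 1, of size bounded by a fixed polynomial in $p$ and $n$. Their worst-case gap over games with $p$ types is $\Omega(p/\lambda(p))$. In particular, it is not $O(p^{1-\varepsilon})$ for any $\varepsilon>0$.*

### 4.3. The size of a description of the convex hull

For exact relaxations we may pass to a face. On a suitable face, two opposite comparisons of the form (12) force labels to agree.

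**Theorem 5.** *There is a constant $C$ such that, for all $p\ge C$, $n\ge p^C$ and $1\le m<n$, there are SSG follower data with these parameters for which every exact relaxation has size at least $n^{p/C}$. The attackers' payoffs can be taken to be integers of absolute value at most $8n^6$.*

**Proof.** Take $\ell=1$ and $M=2\tau=2^{25}r_0t$. Then $w=464$ and $h=16$, and both $M$ and $N$ are constant multiples of $t$. Choose the largest $t$ with $M+2N<p$, so that $t=\Omega(p)$. Choose the largest $b$ with $pL\le n$. For large $C$,
$$L>\frac n{p\,2^{hw}}\ge\sqrt n,\qquad b\ge\frac{\log n}{2hw}\ge C_0\log(Nh).$$
The parameters are therefore admissible.

Identify $\Sigma$ with $\{0,\dots,Q\}$. Each test $\kappa$ is a type and owns a copy of each of its labels. Each variable $i$ gives two types $i^+$ and $i^-$. Each of these owns a copy of $\Sigma$, whose elements are read as assignments to $i$. At least one type remains, and since $pL\le n$ we can divide the remaining targets among the remaining types so that each owns at least one.

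Whenever a target $j$ assigns the symbol $\sigma$ to variable $i$, put
$$\theta^{i^+}_j=\sigma,\qquad\theta^{i^-}_j=Q-\sigma.$$
Let all other entries be 0, and use (11) with $\delta=1/(2nQ)$. As $Q<n$, the payoffs have the stated magnitude.

Consider a feasible solution in which every type attacks a target that it owns. Let $\sigma_i^+$ and $\sigma_i^-$ be the symbols chosen by $i^+$ and $i^-$. By Lemma 3(a), $\sigma_i^-\le\sigma_i^+$, and every symbol assigned to $i$ by an attacked label lies between them. If $\sigma_i^-=\sigma_i^+$ for all $i$, the attacked labels are thus restrictions of one $x\in\Sigma^N$. Conversely, every $x$ arises in this way by Lemma 3(b).

Let $P$ be an exact relaxation. Form $P'$ by adding the equations
$$q^k_j=0\quad(j\notin J_k),\qquad\sum_{\sigma\in\Sigma}\sigma\,\big(q^{i^+}_\sigma-q^{i^-}_\sigma\big)=0\quad(i\in[N]),$$
where $q^{i^\pm}_\sigma$ refers to that type's own copy of $\sigma$. The size does not change.

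The image of a point of $P'$ is a convex combination of feasible solutions. By the first equations, in each of these solutions every type attacks a target that it owns. The differences $\sigma_i^+-\sigma_i^-$ are then nonnegative, so they vanish by the second equations.

For a decoder $\varphi$, let $F_\varphi$ be the sum of $q^\kappa_j$ over all tests $\kappa$ and all $j\in J_\kappa$ with $\varphi(j)\in E_\kappa$. At a solution given by $x$, it equals $\operatorname{sat}(\varphi(x))<\tau=M/2$. Hence $F_\varphi\le M/2$ on all of $P'$. Lemma 2, with $G=\Sigma^N$, shows that $P'$ has size greater than $L^{6t}\ge n^{3t}$. This is at least $n^{p/C}$ for large $C$. □

Level $p$ of the hierarchy is exact and has size at most $(p+2)n(n+1)^p$. This gives the following corollary.

**Corollary 2.** *For $p\ge C$ and $n\ge p^C$, the smallest exact relaxation of an SSG with $p$ types and $n$ targets has size $n^{\Theta(p)}$ in the worst case.*

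## 5. Conclusions and future work

Formulation (MIP-$p$-S) is the first level of a hierarchy whose worst-case gap, for nonnegative defender payoffs, is exactly $p/t$. Among relaxations whose constraints do not use the leader's objective, this trade-off is optimal up to a constant factor for GSGs and up to a factor $O(\log^2p\log\log p)$ for SSGs.

We have not removed this last factor, so it remains open whether SSGs admit relaxations of polynomial size with gap $o(p)$. Theorem 4 also leaves open the case in which the number of targets is polynomial in $p$. Recent lower bounds for semidefinite relaxations of constraint satisfaction problems (Kothari & Lin, 2026) suggest asking for a semidefinite version of our results. Finally, our analysis concerns the worst case, and we have not tested whether the second level reduces solution times in practice.
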